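\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\HS}{\mathrm{HS}}

\title{Context Is Not Its Average:\\ Sharp Limits of Marginal Transfer in Two Gaussian Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
There are two common ways to read unlabeled context from a new environment. Marginal transfer averages a feature vector over the examples, while in-context learning keeps the examples. \citet{gupta} argued that averaging dilutes the signal. We determine by how much, in two families of $d$-dimensional Gaussian environments from their model. With $t\ge d$ examples, the full context affords excess error of order $d/t$. The best average of $k$ features affords $\min\{1,d^3/(kt)\}$ when the classes differ in mean, and $\min\{1,d^4/(kt)\}$ when they differ in variance. These rates are sharp up to constants for $3d\le k\le d^{2-\delta}$, polynomially long contexts, and arbitrary nonlinear features of $O(\log d)$ bits each. In the second family the trade-off ends in a cliff: $O(d)$ examples suffice if the embedding is wide enough to store them, whereas width $o(d^2/\log^2d)$ leaves the learner at chance after $d^2\log d$ examples. Up to logarithms, the lower bounds extend to all finite-memory recurrent learners whose predictions ignore the order of the context. In the first family, a small recurrence that uses the order escapes them, although the context is iid.
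\end{abstract}

\section{Introduction}

A predictor deployed in a new environment sees many inputs before it sees any label. Marginal transfer methods \citep{blanchard,arm} use these inputs by averaging a learned feature map over them and passing the average to the classifier. In-Context Risk Minimization (ICRM), proposed by \citet{gupta}, passes the inputs themselves.

The case for ICRM has two parts. The first is that in-context learners \emph{zoom in} on the Bayes classifier of the test environment. \citet[Theorem 3]{gupta} show that this is possible out of distribution, for Gaussian environments and infinitely long contexts. The second is that an average loses example-level information unless its size grows linearly with the data. They support this with a rank statistic that a small embedding cannot compute exactly.

The two parts concern different problems, and the second does not bound a prediction error. A Gaussian environment has finitely many parameters, so averages look well suited to it. Does averaging cost anything in the very model where zoom-in was proved?

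It costs a polynomial factor in context length. We determine that factor up to constants in two families, for embeddings of polynomial precision and width $3d\le k\le d^{2-\delta}$ (Table~\ref{tab}). The lower bounds allow any feature map, exact sums, any classifier, and unlimited training. The closest earlier bounds that we know concern linear measurements of a noisy matrix, or the approximation of set functions; see Appendix~\ref{app:related}.

Section~\ref{sec:problem} describes the environments, and Section~\ref{sec:learners} the learners. Section~\ref{sec:main} gives the rates for marginal transfer. Section~\ref{sec:order} traces the loss to permutation invariance, and Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{learner} & \textbf{mean family} & \textbf{variance family}\\
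\midrule
full context & $\Theta(d)$ & $\Theta(d)$\\
marginal transfer, width $3d\le k\le d^{2-\delta}$ & $\Theta(d^3/k)$ & $\Theta(d^4/k)$\\
marginal transfer, width $Cd^2$ & $\Theta(d)$ & $\Theta(d)$\\
order-dependent recurrence, $O(d\log d)$ bits & $O(d\log d)$ & not studied\\
\bottomrule
\end{tabular}
\caption{Context length needed for a fixed, sufficiently small excess error. Each feature has $O(\log d)$ bits.}
\label{tab}
\end{table}

\section{The problem of zooming in from finite context}\label{sec:problem}

An environment is a unit vector $u\in\R^d$. The label $y\in\{-1,+1\}$ is uniform. For fixed $\lambda>0$ and $\theta\in(0,1)$, we consider
\begin{align*}
&\text{the \emph{mean family} } (q=1): && x\mid y,u\sim\N(y\sqrt\lambda\,u,\ I),\\
&\text{the \emph{variance family} } (q=2): && x\mid y,u\sim\N(0,\ I+y\theta uu^\top).
\end{align*}
The index $q$ records that the law of $x$ first differs from $\N(0,I)$ in its moments of order $2q$. Fix a training environment $v$. The test environments are
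\[
\Env=\{u: |u|=1,\ u\cdot v\ge 1/\sqrt d\},
\]
a constant fraction of the sphere. Each is strictly closer to $v$ than to $v$ with its labels swapped, because $|u-v|<|u+v|$ and $\|uu^\top-vv^\top\|_{\HS}<\|uu^\top+vv^\top\|_{\HS}$. So all of $\Env$ lies in the Voronoi cell of \citet[Theorem 3]{gupta}.

A learner receives a context $x_1,\dots,x_t$ of iid unlabeled inputs from $u$ and returns a classifier $h$. Let $R^u(h)=P_u(h(x)\ne y)$ be its error on a fresh query, and let
\[
\exc(h,u)=R^u(h)-\min_{h'}R^u(h').
\]
The Bayes error $\min_{h'}R^u(h')$ is a constant below $1/2$. The \emph{excess error} of a learner is $\sup_{u\in\Env}\E\exc(h,u)$. Learners know the family and $v$. They may use a random seed, independent of the data, at no cost.

\paragraph{Standing assumptions.} We fix $B\ge5$ and $\delta\in(0,1)$, take $d$ sufficiently large, and assume $d\le t\le d^B$. Positive constants $c,C$, including those hidden in $\asymp$, depend only on $\lambda,\theta,B,\delta$.

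\section{Marginal transfer and recurrent learners}\label{sec:learners}

A \emph{marginal transfer learner of width $k$} predicts
\[
h\Big(x;\ \frac1t\sum_{i=1}^t\Phi(x_i)\Big),\qquad \Phi:\R^d\to\big(\mathbb Z\cap[-t^B,t^B]\big)^k,
\]
where $\Phi$ and $h$ are arbitrary measurable maps. Each feature is thus a fixed-point number of $O(\log d)$ bits.

Some limit on precision is needed, since one real number can encode a finely rounded copy of the whole context. Our lower bounds also cover real features in $[-1,1]^k$, provided the probability of predicting $+1$ is $t^{B-2}$-Lipschitz in the average for the sup norm. Rounding such features to multiples of $t^{-B}$ changes the error by at most $t^{-2}$.

An \emph{$s$-bit recurrent learner} keeps a state $K_i=F_i(K_{i-1},x_i)$ with at most $2^s$ possible values, and chooses its classifier from $K_t$. The maps $F_i$ are arbitrary. The learner is \emph{order-free} if, for each seed, permuting the context never changes the final classifier. Marginal transfer is order-free, with the running sum as its state and $s\le Ck\log d$. Max pooling of such features is another example.

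\section{Zooming in from an average}\label{sec:main}

We start with a yardstick, obtained by standard methods.

\begin{proposition}[Zoom-in from the full context]\label{prop:full}
In both families, the smallest excess error of an unrestricted learner is $\asymp d/t$.
\end{proposition}

Our main result gives the corresponding rate for marginal transfer.

\begin{theorem}[Diluted zoom-in]\label{thm:main}
Let $3d\le k\le d^{2-\delta}$. The smallest excess error of a marginal transfer learner of width $k$ is
\[
\asymp\min\Big\{1,\frac{d^3}{kt}\Big\}\ \text{ in the mean family},\qquad
\asymp\min\Big\{1,\frac{d^4}{kt}\Big\}\ \text{ in the variance family}.
\]
\end{theorem}

So the best embedding extracts from $t$ examples what the full context offers at length $tk/d^{q+1}$. At width $3d$, already three times the number of unknown parameters, it needs about $d$ or $d^2$ times as many examples. Random projections of low-order moments attain the rate. No learned feature map improves on them by more than a constant.

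In the variance family, the formula $d^4/k$ suggests that width $d^2$ still needs $d^2$ examples. In fact the trade-off breaks there.

\begin{theorem}[The cliff]\label{thm:cliff}
Consider the variance family.
\begin{enumerate}
\item[(a)] Some marginal transfer learner of width $4dt$ has excess error at most $Cd/t$. Hence any fixed excess error is reached with $t=O(d)$ and $k=O(d^2)$.
\item[(b)] If $k=o(d^2/\log^2d)$ and $t=O(d^2\log d)$, then every marginal transfer learner of width $k$ has $\sup_{u\in\Env}\E R^u(h)\ge\frac12-o(1)$.
\end{enumerate}
\end{theorem}

This is a statistical form of the linear-growth claim of \citet{gupta}. A context that suffices for zoom-in consists of about $d^2$ numbers. Up to a factor $\log^2d$, an embedding must be large enough to store them all, or else it needs a context about $d$ times longer.

All our lower bounds hold on average over one fixed distribution $\varrho$ on $\Env$. They therefore apply even when training and test environments are both drawn from $\varrho$. In that setting the population ICRM predictor is the posterior of the label \citep[Lemma 1]{gupta}. Thresholding it minimizes the average error, so its average excess error is at most $Cd/t$. The separation thus holds for ICRM itself.

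\paragraph{Idea of the proof.} Counting bits cannot give these bounds, since $O(d)$ bits describe a good classifier. We use instead that every environment contains a constant fraction of pure noise, distributed as $\N(0,I)$. The score of the context can be written in terms of the noise examples alone. An order-free learner may be assumed to read these first, and it must then compress them without knowing anything about $u$. One summary of noise has to serve every possible $u$ at once. Gaussian and spherical analysis show how little it can retain for a typical $u$.

\section{Marginal transfer under the lens of order}\label{sec:order}

This argument barely uses addition. Apart from logarithms, it needs only permutation invariance.

\begin{theorem}[Order-free zoom-in]\label{thm:order}
In either family, let
\[
\Delta=\frac{s}{d^2}\Big(\frac{t}{d^q}+\log d\Big)+\frac1d .
\]
Every order-free $s$-bit recurrent learner has excess error at least $c\min\{1,1/\Delta\}$, and satisfies $\sup_{u\in\Env}\E R^u(h)\ge\frac12-C\sqrt\Delta$.
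\end{theorem}

The order of an iid context carries no information, and the Bayes predictor ignores it. Yet the hypothesis cannot be dropped, as the streaming power method \citep{mitliagkas,hardt} shows.

\begin{proposition}[Zoom-in by using the order]\label{prop:order}
In the mean family, some recurrent learner with $O(d\log d)$ bits has excess error at most $C(d\log d)/t$.
\end{proposition}

At this memory, $O(d\log d)$ examples suffice for any fixed excess error. By Theorem~\ref{thm:order}, every order-free learner with the same memory stays at chance while $t=o(d^2/\log d)$. The order helps because early examples tell the learner what to keep from later ones.

\section{Discussion}\label{sec:disc}

The Gaussian zoom-in of \citet{gupta} has a finite-context version in our two families. Narrow mean embeddings can reproduce it only at a polynomial price, and Theorem~\ref{thm:main} gives that price. Better features cannot remove it, and neither can another order-free pooling rule with comparable memory.

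These results concern information. We do not claim that a trained transformer attains Proposition~\ref{prop:full}, and our full-context estimator for the variance family is not computationally efficient. The lower bounds do not cover attention whose weights depend on the query, or networks that revisit the examples after pooling them. The position of the cliff is determined only up to a factor $\log^2d$. We also do not know whether other Gaussian environments force an exponent larger than four.

\appendix
\section{Theorems and proofs}\label{app:proofs}

\subsection{Notation and quoted results}

Let $\varphi$ be the density of $\N(0,I_d)$, and let $\sigma$ be the uniform probability on the unit sphere. Gradients in $u$ are spherical, and $\Pi_u=I-uu^\top$. On linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. We write $\partial V$ for the derivative of a map $V$. An event is \emph{negligible} if its probability is at most $e^{-c\sqrt d}$. Polynomially many such events add $o(1/t)$ to any bounded loss.

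The density of $x$ given $y,u$ is $r_y(u\cdot x)\varphi(x)$, where in the two families
\[
r_y(\xi)=e^{y\sqrt\lambda\xi-\lambda/2}
\qquad\text{and}\qquad
r_y(\xi)=(1+y\theta)^{-1/2}\exp\frac{y\theta\xi^2}{2(1+y\theta)} .
\]
Put $r=(r_++r_-)/2$ and $D=(r_+-r_-)/2$. Inputs have density $r(u\cdot x)\varphi(x)$. The Bayes classifier is $h_u(x)=\sign D(u\cdot x)$, and
\begin{equation}\label{eq:risk}
R^u(h)=\frac12-\frac12\int h(x)D(u\cdot x)\varphi(x)\,dx,\qquad
\exc(h,u)=\int_{h\ne h_u}|D(u\cdot x)|\varphi(x)\,dx .
\end{equation}
The formulas give the following properties.
\begin{enumerate}
\item[(P1)] $r\ge\kappa$, with $\kappa=e^{-\lambda/2}$ or $\kappa=1/(2\sqrt{1+\theta})$.
\item[(P2)] $r_\pm$ and their first two derivatives are bounded by $Ce^{\alpha\xi^2}$ for some $0<\alpha<1/4$. This uses $\theta<1$.
\item[(P3)] In the orthonormal Hermite basis $(\mathsf h_j)$ we have $r=1+\sum_jc_j\mathsf h_j$, summed over even $j\ge2q$, with $\sum_j j^3c_j^2<\infty$. In the mean family $c_j=\lambda^{j/2}/\sqrt{j!}$. In the variance family $c_j=\theta^{j/2}(j-1)!!/\sqrt{j!}\le\theta^{j/2}$ if $4\mid j$, and $c_j=0$ otherwise.
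\item[(P4)] $D$ has Gaussian mean zero and has a simple zero.
\end{enumerate}

Besides Bernstein's and Dudley's inequalities and net arguments \citep{vershynin}, we use three published results.
\begin{enumerate}
\item[(F1)] \citep{be,ov}. For a smooth probability density $f$ with respect to $\sigma$, the geodesic Wasserstein distance satisfies
\[
W_1(f\sigma,\sigma)\le\frac1{d-2}\Big(\int\frac{|\nabla f|^2}{f}\,d\sigma\Big)^{1/2}.
\]
\item[(F2)] \citep[Maurey--Pisier inequality;][]{pisier}. Let $Z,Z'$ be independent standard Gaussian vectors. Let $V$ be a $C^1$ map between Euclidean spaces, with $V(Z)$ and $\partial V(Z)$ square integrable and $\E V(Z)=0$. For convex Lipschitz $\Psi$,
\[
\E\Psi(V(Z))\le\E\Psi\big(\tfrac\pi2\,\partial V(Z)Z'\big).
\]
\item[(F3)] \citep[Theorem 7.2.1]{tropp}. Let $X_i$ be independent positive semidefinite matrices with $\|X_i\|\le L$. Put $M=\sum_i\E X_i$, and let $\mu\ge\max\{\|M\|,L\}$. Then
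\[
P\Big(\Big\|\sum_iX_i\Big\|\ge8\mu\Big)\le2\Big(1+\frac{\operatorname{tr}M}{\mu}\Big)e^{-\mu/L}.
\]
This form follows from the cited one by raising the top eigenvalue of $M$ to $\mu$.
\end{enumerate}

In lower bounds we fix the seed and draw $u$ from the density $\varrho(u)\propto\psi(\sqrt d\,u\cdot v)^2$ with respect to $\sigma$. Here $\psi:\R\to[0,1]$ is a fixed smooth function, zero below $1$ and one above $2$. This prior is supported on $\Env$. Since $\sigma(u\cdot v\ge2/\sqrt d)\ge c$, we have $\varrho\le C$ and $\E|\nabla\log\varrho(u)|^2\le Cd$.

\subsection{Proof of Proposition \ref{prop:full}}

\begin{lemma}[Risk and angle]\label{lem:angle}
For unit vectors $u,w$ and any classifier $h$,
\[
\exc(h_w,u)\le C|w-u|^2,\qquad \exc(h,u)+\exc(h,w)\ge c\,\big(1-(u\cdot w)^2\big).
\]
\end{lemma}

\begin{proof}
Given $y$, the variable $w\cdot x$ has law $\N(y\sqrt\lambda\,u\cdot w,1)$ or $\N(0,1+y\theta(u\cdot w)^2)$. So $R^u(h_w)$ is a smooth function of $u\cdot w\in[-1,1]$ that does not depend on $d$. The first claim follows from $1-u\cdot w=|w-u|^2/2$.

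By \eqref{eq:risk}, the sum in the second claim is at least
\[
\Gamma(\beta)=\int\min\{|D(u\cdot x)|,|D(w\cdot x)|\}\,\mathbf 1\{D(u\cdot x)D(w\cdot x)<0\}\,\varphi(x)\,dx .
\]
This depends only on the angle $\beta$ between $u$ and $w$. It is continuous on $[0,\pi]$ and positive on $(0,\pi)$.

Write $u\cdot x=\xi$ and $w\cdot x=\xi\cos\beta+\xi'\sin\beta$, and let $\tau$ be a simple zero of $D$. Suppose $\beta$ is small, $\xi\in[\tau-\beta/2,\tau-\beta/4]$ and $\xi'\in[1,2]$. Then $w\cdot x\in[\tau+\beta/4,\tau+2\beta]$. This region has mass at least $c\beta$, and the minimum there is at least $c\beta$. Hence $\Gamma(\beta)\ge c\beta^2$ near $0$. Finally, $\Gamma(\pi)>0$ in the mean family, and $\Gamma(\pi-\beta)=\Gamma(\beta)$ in the variance family. So $\Gamma(\beta)\ge c\sin^2\beta$ throughout.
\end{proof}

Let $T$ be the whole context or a finite-valued function of it, with likelihood $p_u(T)$. Define
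\[
J_u=\E_u|\nabla\log p_u(T)|^2,\qquad J=\E\big|\nabla\log\big(\varrho(u)p_u(T)\big)\big|^2 .
\]
The score has mean zero given $u$, so
\begin{equation}\label{eq:J}
J\le Cd+C\int J_u\,d\sigma(u).
\end{equation}
The first half of the next lemma is a van Trees argument \citep{gill} on the sphere.

\begin{lemma}[Information and risk]\label{lem:fisher}
If $u\sim\varrho$ and the classifier $h$ is a function of $T$, then
\[
\E\exc(h,u)\ge c\min\{1,d^2/J\},\qquad \E R^u(h)\ge\frac12-C\frac{\sqrt{J+d}}{d}.
\]
\end{lemma}

\begin{proof}
Let $w=w(T)$ minimize $\exc(h,\cdot)$ over the sphere, and put $F(u)=(w\cdot u)^2$ and $a=\E F$. Lemma~\ref{lem:angle} gives $2\E\exc(h,u)\ge c(1-a)$. The spherical Laplacian of $F$ is $2-2dF$, and $|\nabla F|^2=4F(1-F)$. Integrating by parts in $u$ for each value of $T$ gives
\[
2da-2=\E\big[\nabla F\cdot\nabla\log(\varrho(u)p_u(T))\big]\le2\sqrt{(1-a)J}.
\]
Thus either $a\le1/2$ or $1-a\ge(d/2-1)^2/J$. This proves the first bound.

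For the second, let $A_h(u)=\int h(x)D(u\cdot x)\varphi(x)\,dx$. Its derivative along a unit tangent $e$ is at most $\int|D'(u\cdot x)||e\cdot x|\varphi\le C$. Let $D_j$ be the Hermite coefficients of $D$, so $D_0=0$. By Cauchy--Schwarz,
\[
\Big(\int A_h\,d\sigma\Big)^2\le\Big\|\int D(u\cdot x)\,d\sigma(u)\Big\|_{L^2(\varphi)}^2
=\sum_{j\ge1}D_j^2\iint(u\cdot u')^j\,d\sigma\,d\sigma\le\frac Cd .
\]
Apply (F1) to the posterior of $u$ given $T$, whose Fisher information has mean $J$. This gives $\E A_h(u)\le C/\sqrt d+C\sqrt J/d$, and \eqref{eq:risk} finishes the proof.
\end{proof}

For upper bounds we use the matrices
\[
M(x)=\frac{xx^\top-I}{\lambda}\quad(q=1),\qquad M(x)=\frac{(|x|^2-d-2)\,xx^\top}{3\theta^2}\quad(q=2).
\]
The second is the fourth-moment matrix of \citet{cardoso}. Both satisfy $\E_uM(x)=uu^\top$. For $q=2$, use a basis containing $u$: the coordinates are independent and symmetric with unit variance, and $\E(u\cdot x)^4=3+3\theta^2$.

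Let $\widehat M$ be the average of $M$ over $n$ examples, where $d^q\le n\le d^B$. Outside a negligible event,
\begin{equation}\label{eq:conc}
\|\widehat M-uu^\top\|\le C\sqrt{d^q/n}.
\end{equation}
For $q=1$ this is the usual sub-Gaussian covariance bound. For $q=2$, let $\omega=(|x|^2-d-2)/\sqrt d$. Then $\E\omega^4\le C$, and $|\omega|>d^{1/4}$ is negligible by Bernstein's inequality. We may therefore replace $\omega$ by $\omega'=\omega\mathbf 1\{|\omega|\le d^{1/4}\}$, which moves the mean matrix by at most $e^{-c\sqrt d}$. For unit $e$ and $j\ge2$, Cauchy--Schwarz gives $\E|\omega'(e\cdot x)^2|^j\le j!\,C^jd^{(j-2)/4}$. Bernstein's inequality on a $1/4$-net of size $9^d$ bounds the deviation of the average of $\omega'xx^\top$ by $C(\sqrt{d/n}+d^{5/4}/n)\le C\sqrt{d/n}$. Multiplying by $\sqrt d/(3\theta^2)$ proves \eqref{eq:conc}.

\begin{lemma}[A moment sketch]\label{lem:sketch}
For $3\le m\le d$ and $t\ge d^q$, some marginal transfer learner of width $dm$ has excess error at most $Cd^{q+1}/(mt)$.
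\end{lemma}

\begin{proof}
The seed is a uniform orthogonal matrix $O$. Let $\Phi(x)$ consist of the first $m$ columns of $t^2M(Ox)$, rounded to integers and clipped to $[-t^B,t^B]$. Clipping requires $|x|^2>2d$, which is negligible. Put $S=\sum_i\Phi(x_i)$. Let $w$ be $O^\top$ times a top left singular vector of $S$, chosen by a fixed rule. The learner returns $h_{\pm w}$, with the sign that makes $\pm w\cdot v\ge0$.

Let $b\in\R^m$ be the first $m$ coordinates of $Ou$. By \eqref{eq:conc}, outside a negligible event,
\[
O^\top S/t^3=ub^\top+E,\qquad\|E\|\le C\sqrt{d^q/t}+d/t^2\le C\sqrt{d^q/t}.
\]
The top singular value is at least $|b|-\|E\|$, and its product with $|\Pi_uw|$ is at most $\|E\|$. So $|\Pi_uw|\le2\|E\|/|b|$. For $m<d$ the variable $|b|^2$ has law $\mathrm{Beta}(m/2,(d-m)/2)$, so $\E|b|^{-2}=(d-2)/(m-2)$; this also holds for $m=d$. Hence
\[
\varepsilon:=\E|\Pi_uw|^2\le Cd^{q+1}/(mt).
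\]
Let $\bar w=\pm w$ satisfy $\bar w\cdot u\ge0$. Then $\E|\bar w-u|^2\le2\varepsilon$. In the variance family $h_w=h_{-w}$, and Lemma~\ref{lem:angle} concludes.

In the mean family we must check the sign. For a rotation $U$ fixing $u$, the substitution $(x_i,O)\mapsto(Ux_i,OU^\top)$ preserves the joint law and sends $w$ to $Uw$. Hence $\E(v\cdot\Pi_uw)^2\le\varepsilon/(d-1)$. Since $u\cdot v\ge1/\sqrt d$, the event $\bar w\cdot v\le0$ forces $|\Pi_uw|^2\ge3/4$ or $|v\cdot\Pi_uw|\ge1/(2\sqrt d)$. By Markov's inequality its probability is at most $C\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:full}]
For the whole context, $J_u=t(d-1)\,\E_{\xi\sim\N(0,1)}[r'(\xi)^2/r(\xi)]\le Ctd$. The lower bound follows from \eqref{eq:J} and Lemma~\ref{lem:fisher}. In the mean family, the upper bound is Lemma~\ref{lem:sketch} with $m=d$.

In the variance family, let $\hat w$ maximize $t^{-1}\sum_i\cos(w\cdot x_i)$ over unit vectors, up to an additive error $2/t$, and return $h_{\hat w}$. By evenness we may assume $\hat w\cdot u\ge0$. The objective has mean $e^{-1/2}\cosh(\theta(w\cdot u)^2/2)$. For $w\cdot u\ge0$, this falls short of its value at $u$ by at least $c|w-u|^2$. Writing $W$ for the centered objective, we obtain
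\[
c|\hat w-u|^2\le W(\hat w)-W(u)+2/t .
\]
The increment $W(w)-W(w')$ has sub-Gaussian norm at most $C|w-w'|/\sqrt t$. By the tail form of Dudley's inequality, $\sup_{|w-u|\le2a}|W(w)-W(u)|$ has $L^4$ norm at most $Ca\sqrt{d/t}$. For $a\ge C\sqrt{d/t}$, Markov's inequality now gives
\[
P(a<|\hat w-u|\le2a)\le C(d/t)^2a^{-4}.
\]
Summing over dyadic $a$ yields $\E|\hat w-u|^2\le Cd/t$, and Lemma~\ref{lem:angle} concludes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal H=L^2(\sigma;\R^d)$, and define $G:\R^d\to\mathcal H$ by
\[
G(z)(u)=\nabla_u\,r(u\cdot z)=r'(u\cdot z)\,\Pi_uz .
\]
Let $z_1,z_2,\dots$ be iid $\N(0,I_d)$, and put $V_n=\sum_{i\le n}G(z_i)$. Since $\Pi_uz$ is centered and independent of $u\cdot z$, we have $\E V_n=0$. For a recurrent learner, let $K_n$ now denote its state after reading the noise $z_1,\dots,z_n$, and set
\[
Q(n)=\E\big\|\E[V_n\mid K_n]\big\|_{\mathcal H}^2 .
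\]

\begin{lemma}[Noise first]\label{lem:split}
Let $T$ be the classifier returned by an order-free recurrent learner. Then
\[
\int J_u\,d\sigma(u)\le\kappa^{-2}\max_{n\le t}Q(n).
\]
\end{lemma}

\begin{proof}
Fix $u$. Given the context, mark each $x_i$ independently with probability $\kappa/r(u\cdot x_i)$, which is at most one by (P1). Let $N$ be the set of marked indices. Then $|N|$ has law $\mathrm{Binomial}(t,\kappa)$, whatever $u$ is. Given $N$, the marked examples are iid $\N(0,I)$ and are independent of the unmarked ones.

The score of the context is
\[
\sum_{i\le t}\frac{G(x_i)(u)}{r(u\cdot x_i)}=\frac1\kappa\,\E_u\Big[\sum_{i\in N}G(x_i)(u)\ \Big|\ x_1,\dots,x_t\Big].
\]
The score of $T$ is its conditional expectation given $T$. Hence
\[
\nabla\log p_u(T)=\frac1\kappa\,\E_u\Big[\sum_{i\in N}G(x_i)(u)\ \Big|\ T\Big].
\]
Moving the marked examples to the front does not change $T$. So $T$ is a function of $N$, the state reached on the marked examples, and the unmarked examples. Conditioning on all three can only increase the second moment. The unmarked examples then drop out by independence, leaving
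\[
J_u\le\kappa^{-2}\sum_nP(|N|=n)\ \E\big|\E[V_n(u)\mid K_n]\big|^2 .
\]
The joint law of $(V_n,K_n)$ does not involve $u$. Integrating over $u$ proves the claim.
\end{proof}

The next lemma is where the two families differ.

\begin{lemma}[Average sensitivity]\label{lem:grad}
For $z\sim\N(0,I_d)$, we have $\|\E\,\partial G(z)\partial G(z)^*\|\le Cd^{-q}$.
\end{lemma}

\begin{proof}
Fix a unit vector $a\in\mathcal H$ and put $g(z)=\langle a,G(z)\rangle$. We must show that $\E|\nabla g(z)|^2\le Cd^{-q}$.

The correspondence $\mathsf h_j(u\cdot z)\leftrightarrow u^{\otimes j}$ is an isometry between the $j$th Gaussian chaos and symmetric $j$-tensors. By (P3), the expansion of $r(u\cdot z)$ can be differentiated in $u$ term by term in $L^2(\varphi)$. Therefore
\[
\E|\nabla g|^2=\sum_jj\,c_j^2\,|T_j|^2,\qquad T_j=\int\big(a(u)\cdot\nabla\big)u^{\otimes j}\,d\sigma(u),
\]
where $j\ge2q$ is even. By duality, $|T_j|^2\le\sup_f\int|\nabla f|^2d\sigma$. The supremum is over $f(u)=\langle\Theta,u^{\otimes j}\rangle$ with $\Theta$ a unit tensor. Such an $f$ has degree at most $j$, so
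\[
\int|\nabla f|^2d\sigma\le j(j+d-2)\operatorname{Var}_\sigma f .
\]

The map $\Theta\mapsto f$, composed with its adjoint, is the integral operator on $L^2(\sigma)$ with kernel $(u\cdot u')^j$. It acts on spherical harmonics of degree $\ell$ by a scalar $\gamma_\ell$, which vanishes for odd $\ell$. Hence $\operatorname{Var}_\sigma f\le\max_{\ell\ge2}\gamma_\ell$. For $\ell\ge2$, the space of harmonics has dimension at least $(d+2)(d-1)/2\ge d^2/2$. Comparing with the Hilbert--Schmidt norm of the operator gives
\[
\frac{d^2}2\,\gamma_\ell^2\le\iint(u\cdot u')^{2j}d\sigma\,d\sigma\le\iint(u\cdot u')^{4q}d\sigma\,d\sigma\le Cd^{-2q}.
\]
So $\gamma_\ell\le Cd^{-q-1}$ and $|T_j|^2\le Cj^2d^{-q}$. Summing with (P3) finishes the proof.
\end{proof}

\begin{lemma}[What a summary of noise retains]\label{lem:bits}
Let $n\le d^B$, and let $K$ be any finite-valued random variable jointly distributed with $Z=(z_1,\dots,z_n)$. Then
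\[
\E\big\|\E[V_n\mid K]\big\|_{\mathcal H}^2\le C\Big(\frac n{d^q}+\log d\Big)I(Z;K)+1 .
\]
\end{lemma}

\begin{proof}
Put $m_K=\E[V_n\mid K]$. Let $V(Z)$ be the orthogonal projection of $V_n$ onto the finite-dimensional span of the values of $m_K$. Then $\E V=0$ and $\E[V\mid K]=m_K$.

\emph{Step 1.} We show that for every $\beta>0$,
\begin{equation}\label{eq:mp}
\E\|m_K\|^2\le\frac{\pi^2}2\beta^2I(Z;K)+\frac{\pi^2}4\E\big[\|\partial V\|_{\HS}^2\,\mathbf 1\{\|\partial V\|>\beta\}\big].
\end{equation}
Put $b=\pi^2\beta^2/4$ and
\[
\Psi(y)=\log\E_K\exp\frac{\langle m_K,y\rangle-\|m_K\|^2/2}{b}.
\]
This function is convex and Lipschitz, and $\Psi(y)\le\|y\|^2/(2b)$. Apply the Donsker--Varadhan inequality to the law of $K$ given $Z$, average over $Z$, and then use (F2):
\[
\frac{\E\|m_K\|^2}{2b}=\E\frac{\langle m_K,V\rangle-\|m_K\|^2/2}{b}
\le I(Z;K)+\E\Psi(V)\le I(Z;K)+\E\Psi\big(\tfrac\pi2\partial V(Z)Z'\big).
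\]
If $\|\partial V(Z)\|\le\beta$, Jensen's inequality bounds the expectation over $Z'$ by
\[
\log\E_K\exp\Big(\frac{\pi^2\beta^2\|m_K\|^2}{8b^2}-\frac{\|m_K\|^2}{2b}\Big)=0 .
\]
Otherwise that expectation is at most $\pi^2\|\partial V(Z)\|_{\HS}^2/(8b)$. This proves \eqref{eq:mp}.

\emph{Step 2.} We bound the derivative for one example. For $e\in\R^d$,
\[
\big(\partial G(z)e\big)(u)=r'(u\cdot z)\,\Pi_ue+r''(u\cdot z)\,(u\cdot e)\,\Pi_uz .
\]
With $\alpha$ from (P2), choose $p>1$ and $\eta>0$ such that $2\alpha p(1+\eta)<1/2$. Let $\Omega=\{z:|z|^2\le(1+\eta)d\}$. Under $\sigma$, the even moments of $\sqrt d\,u_1$ are at most those of a standard Gaussian. So for $z\in\Omega$, both $r'(u\cdot z)^2$ and $r''(u\cdot z)^2$ have $L^p(\sigma)$ norm at most $C$. Also, $(u\cdot e)^2$ has $L^{p/(p-1)}(\sigma)$ norm at most $C|e|^2/d$. H\"older's inequality gives a constant $L$ with
\[
\|\partial G(z)\|^2\le L\qquad(z\in\Omega).
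\]
For every $z$ we have $\|\partial G(z)\|_{\HS}^2\le2\int\big(d\,r'(u\cdot z)^2+|z|^2r''(u\cdot z)^2\big)d\sigma(u)$. By (P2) and Minkowski's inequality, this has $L^p(\varphi)$ norm at most $Cd$. Hence $\|\partial V\|_{\HS}^2$ has $L^p$ norm at most $Cnd$.

\emph{Step 3.} Let $X_i$ be the compression of $\partial G(z_i)\partial G(z_i)^*\mathbf 1\{z_i\in\Omega\}$ to the span above. Except with probability $ne^{-cd}$, all $z_i$ lie in $\Omega$, and then $\partial V\partial V^*=\sum_iX_i$. We have $\|X_i\|\le L$ and $\operatorname{tr}X_i\le dL$, and Lemma~\ref{lem:grad} gives $\|\sum_i\E X_i\|\le Cn/d^q$. Take $\mu=C_1(n/d^q+\log d)$ for a large constant $C_1$, and $\beta^2=8\mu$. By (F3),
\[
P(\|\partial V\|>\beta)\le ne^{-cd}+2(1+nd)\,d^{-C_1/L}.
\]
By H\"older's inequality, the last term of \eqref{eq:mp} is at most $Cnd\,P(\|\partial V\|>\beta)^{1-1/p}$. Since $n\le d^B$, this is at most one when $C_1$ is large enough.
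\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $t\ge d^q$, the upper bound is Lemma~\ref{lem:sketch} with $m=\lfloor k/d\rfloor$. Otherwise $d^{q+2}/(kt)\ge1$, and the upper bound is trivial.

For the lower bound, the state is $K_n=\sum_{i\le n}\Phi(z_i)$. Its entropy satisfies $H_n\le Ck\log d$ for $n\le t$. We claim that
\begin{equation}\label{eq:Q}
Q(n)\le d^2+Ckn/d^q\qquad(n\le t).
\end{equation}
Given this, Lemma~\ref{lem:split} and \eqref{eq:J} yield $J\le C(d^2+kt/d^q)$, and Lemma~\ref{lem:fisher} proves the theorem.

If $n<d^{q+\delta/2}$, Lemma~\ref{lem:bits} gives $Q(n)\le Cd^{\delta/2}k\log d\le d^2$, because $k\le d^{2-\delta}$.

Suppose $n\ge d^{q+\delta/2}$. We remove the logarithm by using entropy increments of a random walk, as in \citet{kv}. There are at least $c\log d$ integers $m=2^i\lceil d^q\log d\rceil$, $i\ge0$, with $2m\le n$. The increments $H_{2m}-H_m$ telescope over these values, so one of them is at most $Ck$. For that $m$,
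\[
I(z_1,\dots,z_m;K_{2m})=H_{2m}-H_m\le Ck .
\]
By exchangeability, $\E[V_{2m}\mid K_{2m}]=2\E[V_m\mid K_{2m}]$. Since $m/d^q\ge\log d$, Lemma~\ref{lem:bits} gives $Q(2m)\le Ckm/d^q$.

Let $\ell=\lfloor n/(2m)\rfloor$. By exchangeability again,
\[
\E[V_n\mid K_n]=\frac{n}{2m\ell}\,\E[V_{2m\ell}\mid K_n],\qquad \frac n{2m\ell}\le2 .
\]
Split the first $2m\ell$ examples into $\ell$ blocks of size $2m$. Then $K_n$ is a function of the block sums of $\Phi$ and the leftover examples. Given these, the conditional mean of $V_{2m\ell}$ is a sum of $\ell$ independent centered terms, each with second moment $Q(2m)$. Hence $Q(n)\le4\ell\,Q(2m)\le Ckn/d^q$. This proves \eqref{eq:Q}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:cliff} and \ref{thm:order}}

\begin{proof}[Proof of Theorem \ref{thm:order}]
We have $I(Z;K_n)\le s$. Lemmas~\ref{lem:split} and~\ref{lem:bits}, together with \eqref{eq:J}, give
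\[
J+d\le Cd+Cs\,(t/d^q+\log d)=Cd^2\Delta .
\]
Both claims follow from Lemma~\ref{lem:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cliff}]
For (b), apply Theorem~\ref{thm:order} with $s\le Ck\log d$. The hypotheses give $\Delta\to0$.

For (a), we encode a multiset by its power sums, as in \citet{zaheer}, but over a finite field. Clip each coordinate of $x$ to $[-t,t]$ and round it to a multiple of $t^{-2}$. There are $(2t^3+1)^d$ possible outcomes. By Bertrand's postulate, we can identify them with distinct elements $\iota(x)$ of a prime field $\mathbb F_p$, where $t<p<t^{4d}$. Let $\Phi(x)$ list the $4d$ base-$t$ digits of each residue $\iota(x)^j\bmod p$, for $j=1,\dots,t$. Its width is $4dt$.

The sum of $\Phi$ over the context determines the first $t$ power sums of the $\iota(x_i)$ in $\mathbb F_p$. Since $p>t$, Newton's identities determine the polynomial $\prod_i(X-\iota(x_i))$, and hence the rounded context as a multiset. Clipping is negligible. Rounding changes the cosine objective in the proof of Proposition~\ref{prop:full} by at most $\sqrt d/t^2\le1/t$, uniformly in $w$. A maximizer for the rounded context is therefore within $2/t$ of optimal for the true one. That proof then gives excess error at most $Cd/t$.
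\end{proof}

\subsection{Proof of Proposition \ref{prop:order}}

\begin{proof}
Split the context into $\ell=\lceil\log d\rceil+1$ consecutive batches of size $m=\lfloor t/\ell\rfloor$, discarding the rest. We may assume that $m/d$ exceeds a large constant, since the claim is otherwise trivial.

Start from $w_0=v$. On batch $j+1$, sum the vectors $t^2M(x_i)w_j$, rounded and clipped as in Lemma~\ref{lem:sketch}. Let $w_{j+1}$ be the normalized sum, or $v$ if the sum vanishes. Return $h_{w_\ell}$. The state consists of the previous and current integer sums, which take $O(d\log d)$ bits.

Clipping is negligible, so we analyze the recurrence without it. Put $a_j=u\cdot w_j$. The sum divided by $mt^2$ equals $a_ju+e_j$ for an error vector $e_j$. By \eqref{eq:conc}, outside a negligible event, $|e_j|\le\nu:=C\sqrt{d/m}\le1/20$. The batch is independent of $w_j$, so $\E[(u\cdot e_j)^2\mid w_j]\le C/m$.

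Call step $j$ good if $|u\cdot e_j|\le a_j/2$. If $a_j>0$ and the step is good, the angle between $w_{j+1}$ and $u$ is acute, with tangent at most $2\nu/a_j$. Then $a_{j+1}\ge\min\{4a_j,1/2\}$. As long as all steps are good, it follows that $a_j\ge\min\{4^j/\sqrt d,1/2\}$. By Chebyshev's inequality, the probability that some step fails is at most
\[
\sum_{j<\ell}\frac Cm\big(d\,16^{-j}+4\big)\le\frac{Cd}m .
\]
If none fails, then $a_{\ell-1}\ge1/2$ and $|w_\ell-u|\le4\nu$. Lemma~\ref{lem:angle} gives excess error at most $Cd/m\le C(d\log d)/t$.
\end{proof}

\section{Related work}\label{app:related}

\paragraph{Expressivity of pooling.} The rank example of \citet{gupta} belongs with work on the width that sum-pooled networks need to represent or approximate set functions \citep{zaheer,wagstaff,zweig}. \citet{young} studies related questions for neural processes. Those results fix a function of the context. Here the learner may compute any function that predicts well on iid contexts, and it may compensate for small width with more examples.

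\paragraph{Sketching.} Compressive statistical learning \citep{gribonval} gives sufficient sizes for sketches made of random feature averages, including for PCA and Gaussian mixtures. \citet{belhadji} examine the limits of the underlying isometry guarantees. Lower bounds for linear measurements of a noisy low-rank matrix appear in \citet{candes}, \citet{li} and \citet{kacham}. These are the closest precedents for the mean family: they suggest the rate $d^3/(kt)$ for features linear in $xx^\top$, and our upper bound is a sketch of that kind. They do not cover nonlinear features, which can select or hash individual examples. Theorem~\ref{thm:cliff}(a) shows that such features can beat the rate of Lemma~\ref{lem:sketch} by a factor $d$. The new content of Theorem~\ref{thm:main} is that they gain only a constant at widths up to $d^{2-\delta}$.

\paragraph{Memory and communication.} Bounding the Fisher information of a short message and then applying van Trees follows \citet{barnes}. What we add is the reduction to a summary of pure noise in Lemma~\ref{lem:split}, and the bound for all directions at once in Lemma~\ref{lem:bits}. Splitting off a common component is Doeblin's classical device. \citet{mud} study symmetric streaming computations, and \citet{kallaugher} separate streaming from linear sketching on worst-case streams. \citet{dudeja} prove memory lower bounds for non-Gaussian component analysis. For testing a different two-component Gaussian mixture from $\Theta(d)$ samples, \citet[Theorem G.3]{memory} proves a memory lower bound of $\Omega(d^{5/4})$ bits. These last two results do not assume order-freeness, so ours do not imply them. Under that assumption, Theorem~\ref{thm:order} requires $\Omega(d^2/\log d)$ bits for any constant advantage in the variance family, even with $d^2\log d$ examples. By Theorem~\ref{thm:cliff}(a), this memory bound is optimal up to a factor $\log^2d$.

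\end{document}
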